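\documentclass[runningheads,a4paper]{llncs}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\Ratio}{\mathrm{Ratio}}

\begin{document}
\parindent=0pt
\parskip6pt

\title{The Price of Bounded Memory in Sequential Stackelberg Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In a two-player sequential game on a directed acyclic graph with $n$ nodes and no chance nodes,
the leader is known to have an optimal commitment with $O(n)$ memory states.
We ask what she loses if she has only $k$ states.
Her utilities lie in $[0,1]$, the memory is public and updated deterministically, and the follower
plays an exact best response, breaking ties in her favour.
We give a polynomial time algorithm whose $k$-state commitment loses at most $n/(k-1)^2$.
Hence $O(\sqrt{n/\varepsilon})$ states suffice for additive error $\varepsilon$.
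We prove that this is optimal up to a constant factor for $1/n\le\varepsilon\le c/\log^2 n$,
where $c>0$ is a constant, and that $n^{1/2-O(\sqrt\varepsilon)}$ states are needed for fixed
$\varepsilon$.
We also show that the worst ratio between the unrestricted value and the $k$-state value is
$2^{\Theta(n/k)}$ for $3\le k\le n/640$.
On graphs with cycles the square-root bound fails: the value can be close to $1$ while $o(n)$ states
earn only $o(1)$.
\end{abstract}

\section{Introduction}

In the model of von Stackelberg~\cite{stackelberg}, a \emph{leader} binds herself to a strategy and
a \emph{follower}, who knows that strategy, responds optimally.
The computation of optimal commitments was studied by Conitzer and Sandholm~\cite{cs} and is the
basis of several deployed security systems~\cite{tambe}.
A commitment has to be announced, understood and carried out, so its complexity matters as well as
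its value.

We consider perfect-information games played on a graph, with utilities at the leaves and without
chance nodes.
On a directed acyclic graph (DAG), Letchford and Conitzer~\cite{lc} proved that the best randomized
history-independent commitment is NP-hard to find.
Aradhye, Bo\v{s}ansk\'y and Hlav\'a\v{c}ek~\cite{abh} let the players condition on a public memory.
Their main theorem is that, on a DAG with $n$ nodes, a commitment that is optimal among all
history-dependent ones can be computed in polynomial time and needs only $O(n)$ memory states.

These results concern the two ends of a scale, one memory state and linearly many.
They do not say how the leader's utility behaves in between.
The difficulty is that the follower's incentive constraints must hold exactly.
A leader who forgets which of two promises she made has to honour the more generous one, and such
losses can accumulate along the play.

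\subsection{Our contributions}

We ask how much of the Stackelberg value the leader can keep with $k$ memory states.
We use the model of~\cite{abh}, with the leader's utilities in $[0,1]$.
The memory is updated deterministically, and the follower best responds exactly and breaks ties in
the leader's favour.

\textbf{Additive loss on DAGs.}
With $k\ge2$ states the leader loses at most $n/(k-1)^2$, and such a commitment can be found in
polynomial time (Theorem~\ref{thm:upper}).
For any fixed accuracy this reduces the memory from $O(n)$ to $O(\sqrt n)$.
Conversely, for $k\le n/525$ there are games in which she loses
$\Omega(\min\{n/k^2,\,1/\log^2(2k)\})$ (Theorem~\ref{thm:additive}).
So the memory needed for loss $\varepsilon$ is
\[
\Theta\bigl(\sqrt{n/\varepsilon}\bigr)\qquad\text{for } 1/n\le\varepsilon\le c/\log^2 n,
\]
where $c>0$ is a constant.
For fixed $\varepsilon$ we prove a lower bound of $n^{1/2-33\sqrt\varepsilon}$ for large $n$.
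This does not match the upper bound, but it shows that no exponent below $1/2$ works for every
fixed accuracy.

\textbf{Relative loss on DAGs.}
For $3\le k\le n/640$, the worst ratio between the unrestricted value and the $k$-state value is
$2^{\Theta(n/k)}$ (Theorems~\ref{thm:upper} and~\ref{thm:ratio}).
Thus the linear memory of~\cite{abh} is necessary even to guarantee a constant fraction of the value.
This is consistent with the additive bound because the value can be very small.

\textbf{Graphs with cycles.}
For every fixed $\varepsilon\in(0,1)$ there are games with $n$ nodes and value at least
$1-\varepsilon$ in which $k$ states earn $O(k/n)$ (Theorem~\ref{thm:cycles}).

The algorithm starts from an optimal commitment with few randomizations and merges memory states
greedily.
The lower bounds on DAGs need more work, because there are no chance nodes to spread the play over
many histories.
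We use the follower's outside options to make the leader randomize, and show that keeping the play
on few histories is then costly.
All the lower bounds use follower utilities of exponentially different scales.

\subsection{Related Work}

The closest work is~\cite{abh}, from which we take the model and the use of a punishing memory state.
Mixtures of two outcomes are central there and in~\cite{lc}.
Zhang, Cheng and Conitzer give polynomial time algorithms for planning with participation
constraints~\cite{zcc22} and for correlated commitment in turn-taking stochastic games~\cite{zcc23}.
They compute each continuation at which a constraint binds (a \emph{pivotal point}) once and then
reuse it.
Our Lemma~\ref{lem:branching} combines these known ideas.
We prove it in full because we need a bound on the total number of randomizations.
The approximation scheme of Bo\v{s}ansk\'y et al.~\cite{bbhlm} discretizes the leader's utility.
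Its grid grows linearly with the height of the game, which can be of order $n$.
Merging ordered states in one direction only is familiar from the monotone branching programs of
Meka and Zuckerman~\cite{mz}.

Gupta, Schewe and Wojtczak~\cite{gsw} study pure leader strategies with bounded memory in discounted
sum games.
They show that more memory helps, that infinite memory can be necessary, and that the decision
problem under a memory bound is NP-complete.
\v{C}ern\'y, Bo\v{s}ansk\'y and An~\cite{cba} compute Stackelberg equilibria for strategies given by
small automata.
Chatterjee and Ibsen-Jensen~\cite{ci} bound the memory of near-optimal strategies in finite-horizon
zero-sum games, and Berker et al.~\cite{recall} measure the value of perfect recall against a given
information structure.
We know of no earlier bounds on the leader's worst-case loss in terms of $n$ and $k$ in the present
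model.

Sections~\ref{sec:games} and~\ref{sec:memory} define the games and the memory model.
Section~\ref{sec:algorithm} contains the algorithm.
Sections~\ref{sec:lower} and~\ref{sec:cycles} contain the lower bounds for DAGs and for directed
graphs, and Section~\ref{sec:conclusion} lists open questions.

\section{Sequential games}\label{sec:games}

\begin{definition}\rm
A \emph{game} consists of a finite directed graph $G=(V,E)$ with a root $v_0$, a partition of the
non-leaf nodes into leader nodes $V_1$ and follower nodes $V_2$, and a pair of utilities
$(u_1,u_2)\in[0,1]\times\mathbb R$ at each leaf.
The play starts at $v_0$, and the owner of the current node chooses a child.
At a leaf the leader receives $u_1$ and the follower receives $u_2$.
An infinite play gives both players $0$.
\end{definition}

The size of a game is $|V|$, leaves included.
The graph is a DAG except in Section~\ref{sec:cycles}.
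We write $\log$ for the logarithm to base $2$.

\textbf{Strategies and value.}
A \emph{history} is a finite path from $v_0$.
A strategy of a player assigns a distribution over children to every history that ends at one of
that player's nodes.
A profile $(\sigma_1,\sigma_2)$ is \emph{stable} if $\sigma_2$ maximizes the follower's expected
utility against $\sigma_1$ among all strategies.
The \emph{value} $\val$ is the supremum of the leader's expected utility over stable profiles.
A stable profile that attains it is a \emph{strong Stackelberg equilibrium} (SSE).

\textbf{Punishment.}
On a DAG, let $\mu(v)=u_2(v)$ at a leaf.
At other nodes let $\mu(v)$ be the minimum (if $v\in V_1$) or the maximum (if $v\in V_2$) of $\mu$
over the children.
By backward induction, the follower can secure $\mu(v)$ from $v$.
The leader holds him to $\mu(v)$ with the \emph{punishing strategy}, which always moves to a child
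of least $\mu$.

\section{Strategy profiles with Bounded Memory}\label{sec:memory}

\begin{definition}[\cite{abh}]\rm
A \emph{profile with memory} has a set $M$ of memory states, an initial state, and an update
function $M\times E\to M$ that is applied after every move.
The distribution used by either player depends only on the current node and memory state.
\end{definition}

Let $\val_k$ be the supremum of the leader's utility over stable profiles with $|M|\le k$.
Stability still refers to all deviations of the follower.
Define
\[
\Loss(n,k)=\sup\,(\val-\val_k),\qquad \Ratio(n,k)=\sup\,\val/\val_k .
\]
The suprema range over games on DAGs with at most $n$ nodes, with $\val>0$ in the second case.

\subsection{Preliminary results}

The two lemmas in this subsection are standard.

\begin{lemma}\label{lem:pure}
On a DAG, fix a strategy of the leader with memory $M$, where $M$ may be the set of all histories.
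The follower has a pure strategy with the same memory that is optimal for him from every pair in
$M\times V$ and gives the leader at least as much as any other best response.
\end{lemma}

\begin{proof}
Use backward induction on $M\times V$.
At a follower node, choose a move that maximizes his continuation utility and, subject to that, hers.
At histories of positive probability, every best response uses only moves that maximize his optimal
continuation utility.
By induction it cannot give the leader more. \qed
\end{proof}

A plan describes what happens as long as nobody deviates.

\begin{definition}\rm
A \emph{plan at $v$} is a finite rooted DAG whose vertices are \emph{copies} of nodes of $G$.
The root is a copy of $v$, and every copy is reachable from it.
\begin{itemize}
\item A copy of a leaf has no successor.
\item A copy of $w\in V_2$ has one successor, which is a copy of a child of $w$.
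\item The successors of a copy of $w\in V_1$ are copies of distinct children of $w$. They carry
positive probabilities with sum $1$.
\end{itemize}
Let $x(c)$ and $y(c)$ be the expected utilities of the follower and the leader from a copy $c$.
The plan is \emph{feasible} if $x(c)\ge\mu(w)$ for every copy $c$ of every $w\in V_2$.
Its \emph{value} is $y$ at the root.
Its \emph{width} is the largest number of copies of a non-leaf node.
Its \emph{branching} is the sum of $(\text{outdegree}-1)$ over all copies of non-leaf nodes.
\end{definition}

\begin{lemma}\label{lem:plans}
At every node there is a feasible plan of maximum value, and at $v_0$ this value is $\val$.
A feasible plan at $v_0$ of width at most $k-1$ yields a stable profile with $k$ memory states and
the same utilities.
\end{lemma}

\begin{proof}
Given a feasible plan, use the states $1,\dots,k-1$ and $R$.
State $i$ at node $v$ stands for the $i$-th copy of $v$, and both players follow the plan.
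The successors of a copy belong to distinct children, so the observed move determines the next state.
Any move outside the plan leads permanently to $R$, where the leader punishes.
A follower who first deviates at a copy $c$ of $v$ gets at most $\mu(v)\le x(c)$.
So the profile is stable.

Conversely, take any leader strategy and the response from Lemma~\ref{lem:pure}.
The histories of positive probability form a plan.
It is feasible because the follower can secure $\mu$.
The same argument gives a feasible plan at any other node.

Finally, every plan unfolds into a tree.
For a fixed pure follower strategy, the feasible trees correspond to the distributions $p$ on plays
consistent with it that satisfy
$\sum_{\pi\text{ extends }h}p(\pi)\,(u_2(\pi)-\mu(w))\ge0$
for each history $h$ ending at a node $w\in V_2$.
These distributions form finitely many compact polytopes, so the maximum is attained. \qed
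\end{proof}

\section{Algorithm for Bounded Memory on a DAG}\label{sec:algorithm}

\begin{theorem}\label{thm:upper}
For every game on a DAG and every $k\ge2$, there is a stable profile with $k$ memory states in which
the leader's utility is at least
\[
\max\Bigl\{\ \val-\frac{|V_2|}{(k-1)^2},\ \ \Bigl(1-\frac1{k-1}\Bigr)^{|V_2|}\val\ \Bigr\}.
\]
For rational utilities it can be computed in polynomial time.
\end{theorem}

An upward pass builds an optimal plan of small branching.
A downward pass then reduces its width.

\textbf{Upward pass}

\begin{lemma}\label{lem:branching}
There is an optimal feasible plan at $v_0$ with branching at most $|V_2|$.
\end{lemma}

\begin{proof}
We construct an optimal plan $\Pi_v$, with utilities $(x_v^*,y_v^*)$, for each
$v\in V_2\cup\{v_0\}$ in reverse topological order.
A \emph{stem at $v$} is a feasible plan at $v$ that is a tree, with one relaxation.
Its \emph{ends}, the copies without successors, may also be non-root copies of nodes $w\in V_2$.
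Such an end has utilities $(x_w^*,y_w^*)$.
Attaching the plans $\Pi_w$ turns a stem into a feasible plan, and an optimal plan unfolds into a stem.
Hence optimal stems exist and have the optimal value.
Consider those with the fewest copies.

Call a copy $c$ of $w\in V_2$ \emph{tight} if it is neither the root nor an end and $x(c)=\mu(w)$.
A smallest optimal stem has no tight copy.
Indeed, a tight copy has $x_w^*\ge x(c)$ and $y_w^*\ge y(c)$, so turning it into an end would give a
smaller optimal stem.

The probabilities in a stem are determined by the distribution $p$ on its ends, and the feasibility
constraints are linear in $p$.
Suppose that there are at least three ends.
Choose a vector $b\ne0$ on the ends with
\[
\textstyle\sum_c b_c=0,\qquad \sum_c b_c\,x(c)=0,\qquad \sum_c b_c\,y(c)\ge0 .
\]
Move $p$ in the direction $b$ until a coordinate vanishes or a copy becomes tight.
The stem stays feasible and optimal.
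In the first case we can delete an end, and in the second we have a smallest optimal stem with a
tight copy.
Both are impossible, so there are at most two ends.

The same argument shows that two ends have different values of $x$.
With two ends we can also drop the condition $\sum_c b_c\,x(c)=0$.
The motion can then be stopped only by the constraint at the root.
So if $v\notin V_2$ there is a single end.
If $v\in V_2$ and there are two ends, we may assume that $x=\mu(v)$ at the root.

Obtain $\Pi_v$ by identifying each end at a node $w\in V_2$ with the root of $\Pi_w$, using one
shared instance of every stem.
Each follower node contributes at most one stem, of branching at most $1$. \qed
\end{proof}

\textbf{Downward pass}

Let $c,c'$ be copies of the same node with $x(c)\le x(c')$.
To \emph{merge $c$ into $c'$}, redirect all edges entering $c$ to $c'$ and delete the copies that
become unreachable.
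No remaining value of $x$ decreases, so the plan stays feasible.
Its value decreases by $\Pr[c]\,(y(c)-y(c'))$, where $\Pr[c]$ is the probability of reaching $c$.

Start with the plan of Lemma~\ref{lem:branching} and process the non-leaf nodes in topological order.
While the current node has $r\ge k$ copies, do the following.
\begin{enumerate}
\item Sort the copies so that $x(c_1)\le\dots\le x(c_r)$, and put $\Delta_i=y(c_i)-y(c_{i+1})$.
\item Choose $i<r$ that minimizes $\Pr[c_i]\Delta_i$, and merge $c_i$ into $c_{i+1}$.
\end{enumerate}
The final plan has width at most $k-1$, so Lemma~\ref{lem:plans} gives a stable profile with $k$ states.

\underline{Cost of a merge.}
If some $\Delta_i\le0$, the merge loses nothing.
Otherwise the $\Delta_i$ are positive with sum at most $1$.
A play visits the node at most once, so $\sum_i\Pr[c_i]\le1$.
The Cauchy--Schwarz inequality gives $\sum_{i<r}\sqrt{\Pr[c_i]\Delta_i}\le1$, and the merge loses at
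most $1/(k-1)^2$.
Moreover, $\sum_{i<r}\Pr[c_i]\Delta_i\le\sum_i\Pr[c_i]\,y(c_i)$, which is at most the current value.
So the merge also loses at most a fraction $1/(k-1)$ of the current value.

\underline{Number of merges.}
Let the \emph{frontier} consist of the copies of unprocessed nodes that are the root or have a
predecessor among the copies of processed nodes.
Initially it has one element.
When the turn of $v$ comes, all copies of $v$ are in the frontier, and each merge shrinks the
frontier by one.
Declaring $v$ processed replaces its remaining copies by their successors.
This enlarges the frontier by at most their contribution to the branching.
Merges never change the outdegree of a remaining copy, so the total growth is at most $|V_2|$.
The final frontier contains a copy of a leaf.
Hence there are at most $|V_2|$ merges, and both bounds of Theorem~\ref{thm:upper} follow.

\textbf{Runtime analysis}

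A stem with one end is a path.
A stem with two ends $z_1,z_2$ consists of a path from $v$ to a leader node, and paths from two
distinct children of that node to $z_1$ and $z_2$.
Its probabilities are determined by the condition $x=\mu(v)$ at the root.
Along the three paths $x$ is constant, with values $\mu(v)$, $x(z_1)$ and $x(z_2)$.
So we can enumerate the ends, the leader node and its two children.
Each path is then found by a search that avoids the follower nodes whose $\mu$ exceeds the relevant
constant.

By induction, every $x_v^*$ equals $u_2$ at some leaf.
Thus each of the at most $|V_2|$ randomizations uses a ratio of differences of leaf utilities.
A play meets each randomization at most once, so all numbers in both passes have polynomial length.
The plan has $O(|V|^2)$ copies.
This completes the proof of Theorem~\ref{thm:upper}. \qed

\section{Lower Bounds for Games on a DAG}\label{sec:lower}

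\begin{theorem}\label{thm:additive}
\begin{enumerate}
\item[(a)] There is a constant $c_0>0$ such that, for all $k\ge1$ and $n\ge525k$,
\[
\Loss(n,k)\ge c_0\min\Bigl\{\frac n{k^2},\ \frac1{\log^2(2k)}\Bigr\}.
\]
\item[(b)] For every $\delta\in(0,1/2)$, all sufficiently large $n$ and all $k\le n^{1/2-\delta}$,
we have $\Loss(n,k)\ge\delta^2/1024$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:ratio}
For all $k\ge3$ and $n\ge640k$, we have
$2^{\lfloor n/(640k)\rfloor}\le\Ratio(n,k)\le e^{n/(k-2)}$.
\end{theorem}

\begin{corollary}
Let $k^*(n,\varepsilon)$ be the least $k$ with $\Loss(n,k)\le\varepsilon$.
Then $k^*(n,\varepsilon)=\Theta(\sqrt{n/\varepsilon})$ uniformly for
$1/n\le\varepsilon\le c_0/(2\log^2n)$.
For fixed $\varepsilon>0$ and large $n$, we have $k^*(n,\varepsilon)\ge n^{1/2-33\sqrt\varepsilon}$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:upper} gives $k^*\le1+\lceil\sqrt{n/\varepsilon}\,\rceil$.
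Fix $0<c_1\le1/525$ with $c_1^2<c_0$.
In the stated range, every $k$ with $1\le k\le c_1\sqrt{n/\varepsilon}$ satisfies $525k\le n$, and
part (a) gives $\Loss(n,k)>\varepsilon$.
The last claim follows from part (b) with $\delta=33\sqrt\varepsilon$, and is trivial if
$\delta\ge1/2$. \qed
\end{proof}

\subsection{Outside options as a source of randomization}

We first describe a one-player control problem that games can simulate.

\begin{definition}\rm
A \emph{network} has \emph{sites} $1,\dots,N$, divided into \emph{layers} of consecutive sites, and
\emph{terminals} with payoffs in $[0,1]$.
Each site $s$ has
\begin{itemize}
\item successors $s^0,s^1$, possibly equal, each a terminal or a site of a later layer;
\item a \emph{stop payoff} $z_s\in[0,1]$;
\item an \emph{intended triple} $(p_0,p_1,q)$ of positive numbers with sum $1$.
\end{itemize}
The \emph{intended value} $Y$ of a terminal is its payoff, and
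$Y(s)=p_0Y(s^0)+p_1Y(s^1)+qz_s$.
A probability vector $(\hat p_0,\hat p_1,\hat q)$ is \emph{admissible} at $s$ if
\begin{equation}\label{eq:admissible}
\hat q\ge q\qquad\text{and}\qquad q\hat p_1\le p_1\hat q .
\end{equation}
\end{definition}

A \emph{$k$-policy} opens at most $k$ sites in each layer.
For every site it also fixes a routing distribution and an admissible triple.
A token first arrives at site $1$, and each arrival at a site $s$ is followed by two steps.
\begin{enumerate}
\item \emph{Routing.} According to the routing distribution of $s$, the token is either dropped,
with payoff $0$, or moved to an open site $s'\le s$ of the same layer.
\item \emph{Splitting.} According to the triple chosen for $s'$, the token goes to the two successors
of $s'$ with probabilities $\hat p_0$ and $\hat p_1$, or stops with probability $\hat q$ and payoff
$z_{s'}$.
\end{enumerate}
At a terminal the token earns the terminal's payoff.
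Let $Y^{(k)}$ be the supremum of the expected payoffs of $k$-policies.

\begin{lemma}\label{lem:simulation}
For every network with $N$ sites and $N'$ terminals and every $\zeta\in(0,1)$, there is a game on a
DAG with at most $10N+N'+1$ nodes such that $\val\ge Y(1)$ and $\val_k\le Y^{(k)}+\zeta$ for all $k$.
\end{lemma}

\begin{proof}
Let $\xi=\zeta/N$.
Let $\eta$ be $\xi$ times the smallest entry of any intended triple, and put $\theta_s=\eta^s$.
For a terminal $t$, let $e_t$ be a leaf with utilities $(Y(t),0)$.
There is one common leaf $(0,0)$ and one \emph{hub} for each layer.
A site $s$ with intended triple $(p_0,p_1,q)$ contributes six inner nodes and three leaves:
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\hline
node & owner & children\\ \hline
entry $e_s$ & follower & leaf $o_s=(0,q\theta_s)$; the hub of the layer of $s$\\
hub & follower & the gates of all sites of its layer\\
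gate $a_s$ & leader & leaf $(0,0)$; $f_s$\\
$f_s$ & follower & leaf $o_s$; $g_s$\\
$g_s$ & leader & $e_{s^0}$; $f'_s$\\
$f'_s$ & follower & leaf $(0,\theta_s\,q/(q+p_1))$; $g'_s$\\
$g'_s$ & leader & leaf $(z_s,\theta_s)$; $e_{s^1}$\\ \hline
\end{tabular}
\end{center}
The root is $e_1$.

\underline{Unrestricted memory.}
At $a_s$ the leader moves to $f_s$ if the hub was entered from $e_s$, and to $(0,0)$ otherwise.
At $g_s$ she moves to $f'_s$ with probability $q+p_1$.
At $g'_s$ she moves to $(z_s,\theta_s)$ with probability $q/(q+p_1)$.
Let the follower decline all outside options and choose the gate that matches the entry.
All his utilities are nonnegative.
So at $e_s$, $f_s$ and $f'_s$ he gets at least his outside option, while any other gate gives him $0$.
This is therefore a best response, and the leader gets $Y(1)$.

\underline{Bounded memory.}
Take a leader strategy with $k$ states and the response from Lemma~\ref{lem:pure}.
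The follower's move at a hub is a function of the memory state, so he uses at most $k$ gates in each
layer.
Open the corresponding sites.
Every leaf reachable from $a_{s'}$ gives him at most $\theta_{s'}$, and
$\theta_{s'}\le\eta\theta_s<q\theta_s$ for $s'>s$.
So if he declines $o_s$ at $e_s$, he continues to a gate $a_{s'}$ with $s'\le s$.

Fix a memory state at a gate $a_s$.
It determines the memory states at $f_s$ and $f'_s$.
Let $\hat p_0$ and $\hat p_1$ be the probabilities of using the edges $(g_s,e_{s^0})$ and
$(g'_s,e_{s^1})$.
With the remaining probability $\hat q$ the play \emph{ends locally}.
The leader then gets at most $z_s$ and the follower at most $\theta_s$.
In all other cases the follower gets at most $\eta\theta_s$.

Let $\alpha$ and $\alpha'$ be the probabilities of ending locally from $f_s$ and from $f'_s$.
The outside options at these nodes imply $\alpha\ge q-\eta$ and $\alpha'\ge q/(q+p_1)-\eta$.
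If $f'_s$ is reached from $a_s$ with probability $\beta$, then $\hat p_1=\beta(1-\alpha')$ and
$\hat q\ge\beta\alpha'$.
Also $\hat q\ge\alpha$.
Hence
\begin{equation}\label{eq:almost}
\hat q\ge q-\eta,\qquad q\hat p_1-p_1\hat q\le\beta\bigl(q-(q+p_1)\alpha'\bigr)\le\eta .
\end{equation}

Average these triples over the memory state, conditional on reaching $a_s$.
This preserves~\eqref{eq:almost}.
Route a token at $s$ according to the follower's choices conditional on reaching $e_s$, and drop it
when he takes $o_s$.
At unreached gates use the intended triple, and at unreached entries drop the token.
By induction on the layers, the token arrives at $s$ with the probability that the play reaches
$e_s$, and is routed to $s$ with the probability that the play reaches $a_s$.
So its expected payoff is at least the leader's utility.

Finally, mix each triple with $(0,0,1)$, giving the latter weight $\xi$.
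Since $\xi(1-q)\ge\xi p_1\ge\eta$, this turns~\eqref{eq:almost} into~\eqref{eq:admissible}.
We obtain a $k$-policy, and the expected payoff changes by at most $N\xi=\zeta$. \qed
\end{proof}

\subsection{The additive loss}

In the next network the token carries a $d$-bit number, and each layer resamples one of its bits.
Higher bits are resampled less often but are more expensive to tamper with.
A $k$-policy must keep the number on at most $k$ values, so it has to tamper repeatedly.

Fix integers $d,T\ge1$ and positive integer \emph{periods} $P_0=1,P_1,\dots,P_{d-1}$.
Put
\[
Q_i=\sum_{l\le i}P_l,\qquad
\omega_i=\sum_{l\le i}2^{i-l}P_l,\qquad
W=\sum_{i<d}\omega_i\bigl(1+\lfloor T/P_i\rfloor\bigr).
\]

\begin{lemma}\label{lem:cube}
There is a network with $2^d$ terminals and at most $2^d(1+T\sum_i1/P_i)$ sites such that, for all
$k\le2^d$,
\[
Y(1)-Y^{(k)}\ \ge\ \frac{T\,(d-\log k)}{128\,W}.
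\]
\end{lemma}

\begin{proof}
\underline{The network.}
There are rounds $\tau=0,\dots,T$.
Round $\tau$ has one layer of \emph{type} $i$ for each $i$ such that $P_i$ divides $\tau$, in
increasing order of $i$.
Number all the layers $t=0,\dots,L-1$.
The sites of a layer are the integers $0\le j<2^d$ in increasing order, except that the layer of
type $i$ in round $0$ has only the sites $j<2^i$.
The terminals are the integers $0\le j<2^d$, and we give them the layer index $L$.
In a layer of type $i$, the successors $j^0,j^1$ of $j$ lie in the next layer and are obtained by
setting the bit $j_i$ to $0$ and to $1$.
The number of sites is as claimed.

Let $\omega(j)=\sum_ij_i\omega_i$.
The definitions give $\omega_i-\sum_{l<i}\omega_l=Q_i$, and therefore
\begin{equation}\label{eq:gap}
\omega(j)-\omega(j')\ge Q_i\quad\text{if $j'<j$ and $i$ is their highest differing bit.}
\end{equation}
Let $\gamma=1/(32W)$, and put $w_t=\gamma\omega_i$ if layer $t$ has type $i$.
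Then $\sum_tw_t=1/32$.
In layer $t$ the intended triple is $q=8w_t$ and $p_0=p_1=(1-q)/2$.
Define
\[
Y_t(j)=\frac12+3\sum_{t'<t}w_{t'}+\gamma\,\omega(j)\ \in\ \Bigl[\frac12,\frac58\Bigr].
\]
Terminal $j$ has payoff $Y_L(j)$.
Site $j$ of a layer $t$ of type $i$ has stop payoff $Y_{t+1}(j^0)-\lambda$, where
$\lambda=(3-j_i+p_1)/8\in[1/4,1/2]$.
As $Y_{t+1}(j^1)=Y_{t+1}(j^0)+w_t$, backward induction shows that its intended value is
\[
Y_{t+1}(j^0)+p_1w_t-q\lambda=Y_{t+1}(j^0)-(3-j_i)w_t=Y_t(j).
\]

\underline{Regret.}
Fix a $k$-policy.
Let $\alpha_t(j)$ be the probability that the token arrives at $j$ in layer $t$, and let $\beta_t(j)$
be the probability that it is routed there.
The \emph{regret} of a step is the expected decrease of the intended value in that step, where a
dropped or stopped token is valued at its payoff.
The regrets of all steps sum to $R$, the difference between the intended value of the first site and
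the policy's payoff.

Per unit of probability, dropping the token has regret at least $1/2$.
By~\eqref{eq:gap}, routing it from $j$ to $j'<j$ has regret at least $\gamma Q_i$, where $i$ is the
highest differing bit.
For a splitting step, put $\Delta_q=\hat q-q$ and $\Delta_1=\hat p_1-p_1$.
By~\eqref{eq:admissible}, we have $\Delta_q\ge0$ and
$w_t\Delta_1\le w_tp_1\Delta_q/q\le\Delta_q/16$.
So the regret per unit of probability is
\begin{equation}\label{eq:regret}
\lambda\Delta_q-w_t\Delta_1\ \ge\ \Delta_q/8+w_t|\Delta_1| .
\end{equation}

Since $\omega_i\ge P_i$, we have $W\ge Td$, so the claimed bound is at most $1/128$.
We may therefore assume $R\le1/32$.
The intended stopping probabilities of the layers sum to $1/4$.
Drops and additional stops remove probability at most $8R$.
Hence every $\beta_t$ has total mass at least $1/2$.

\underline{Imbalance.}
Let $\nu$ be a signed measure on $\{0,\dots,2^d-1\}$.
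Write $\nu_l(a,b)$ for the mass of the numbers whose bits above $l$ form the string $a$ and whose
bit $l$ equals $b$.
Define the seminorms
\[
D_l(\nu)=\sum_a|\nu_l(a,0)-\nu_l(a,1)|,\qquad \|\nu\|=\sum_{l<d}P_l\,D_l(\nu).
\]
A bit that equals $1$ with probability $p$ has entropy at least $1-|2p-1|$.
By the chain rule, a probability measure $\nu$ therefore has entropy at least $d-\sum_lD_l(\nu)$.
Each $\beta_t$ has mass at least $1/2$ and is supported on at most $k$ points, so
\begin{equation}\label{eq:sparse}
\sum_lD_l(\beta_t)\ge\frac{d-\log k}2 .
\end{equation}

\underline{Imbalance costs regret.}
Let $A_i\nu$ be the average of $\nu$ and its image under flipping bit $i$.
Flipping a bit preserves every $D_l$.
Hence $D_l(A_i\nu)\le D_l(\nu)$ for all $l$, and clearly $D_i(A_i\nu)=0$.
For a layer $t$ of type $i$, define the errors
\[
E_t=\beta_t-\alpha_t,\qquad F_t=\alpha_{t+1}-(1-8w_t)A_i\beta_t .
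\]
Write $[j]$ for the unit mass at $j$.
Then $\gamma\|[j]\|=\gamma Q_{d-1}\le1/32$.
If $l$ is the highest bit in which $j$ and $j'$ differ, then $\|[j]-[j']\|\le2Q_l$.
It follows that $\gamma\|E_t\|$ is at most twice the routing regret of layer $t$.

A unit of probability that is split at $j$ contributes $\Delta_1([j^1]-[j^0])-\Delta_q[j^0]$ to $F_t$.
Since $\gamma Q_i\le w_t$, the seminorm of this contribution, multiplied by $\gamma$, is at most
$2w_t|\Delta_1|+\Delta_q/32$.
By~\eqref{eq:regret}, $\gamma\|F_t\|$ is at most twice the splitting regret of layer $t$.
Altogether,
\begin{equation}\label{eq:errors}
\sum_t\bigl(\|E_t\|+\|F_t\|\bigr)\le 2R/\gamma=64\,WR .
\end{equation}

\underline{Summation.}
For $1\le\tau\le T$, let $t_\tau$ be the first layer of round $\tau$, which exists because $P_0=1$.
Fix a bit $l$, and let $t'$ be the last layer of type $l$ before $t_\tau$.
Then $D_l(\beta_{t'+1})\le D_l(F_{t'})+D_l(E_{t'+1})$.
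For later layers, $D_l(\beta_{t+1})\le D_l(\beta_t)+D_l(F_t)+D_l(E_{t+1})$.
Thus
\[
D_l(\beta_{t_\tau})\le\sum_{t'\le t<t_\tau}\bigl(D_l(F_t)+D_l(E_{t+1})\bigr).
\]
Every index $t$ in this sum belongs to one of the rounds $\tau-P_l,\dots,\tau-1$.
So a given $t$ occurs for at most $P_l$ values of $\tau$.
Summing over $\tau$ and $l$, and using~\eqref{eq:sparse} and~\eqref{eq:errors}, we get
$T(d-\log k)/2\le64\,WR$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:additive}]
We combine Lemma~\ref{lem:cube} with Lemma~\ref{lem:simulation} and let $\zeta\to0$.

(a) Choose $d$ with $2k\le2^d<4k$, and put
\[
T=\Bigl\lfloor\frac n{525k}\Bigr\rfloor,\qquad
P_i=\Bigl\lceil\frac{2^i}{\min\{(i+1)^2,d\}}\Bigr\rceil .
\]
Then $\sum_i1/P_i\le\sum_{i\ge0}(i+1)^22^{-i}=12$.
So the network has at most $52kT$ sites, and the game has at most $525kT\le n$ nodes.
Next,
\[
\sum_{l<d}P_l2^{-l}\le\sum_{l<d}\Bigl(\frac1{(l+1)^2}+\frac1d+2^{-l}\Bigr)<5 .
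\]
Hence $\omega_i\le5\cdot2^i\le5dP_i$, and $W\le20k+5Td^2$.
Since $d-\log k\ge1$, we obtain
\[
\Loss(n,k)\ge\frac{T}{128\,(20k+5Td^2)}\ge\frac1{128}\min\Bigl\{\frac T{40k},\frac1{10d^2}\Bigr\}.
\]
The claim follows from $T\ge n/(1050k)$ and $d\le2\log(2k)$.

(b) Put
\[
d=\Bigl\lfloor\frac{\log n-6}{2+\delta}\Bigr\rfloor,\qquad
P_i=\bigl\lceil2^{(1+\delta)i}\bigr\rceil,\qquad T=\bigl\lceil2^{(1+\delta)d}\bigr\rceil .
\]
Then $\sum_i1/P_i\le2$, so the game has at most $32\cdot2^dT\le64\cdot2^{(2+\delta)d}\le n$ nodes.
Using $1-2^{-\delta}\ge\delta/2$, we get
$\omega_i\le2\cdot2^{(1+\delta)i}/(1-2^{-\delta})\le4P_i/\delta$.
As $P_i\le T$, this gives $W\le8Td/\delta$.
Finally, $(1/2-\delta)(2+\delta)<1-\delta$, so $d-\log k\ge\delta d$ for large $n$.
Hence $\Loss(n,k)\ge\delta^2/1024$. \qed
\end{proof}

\subsection{The relative loss}

\begin{proof}[of Theorem~\ref{thm:ratio}]
By Theorem~\ref{thm:upper}, $\val/\val_k\le(1+1/(k-2))^n\le e^{n/(k-2)}$.
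For the lower bound we chain $B=\lfloor n/(640k)\rfloor$ blocks and show that each block costs a
$k$-policy a factor of $2$.

\underline{A block.}
Let $K$ be the power of two with $16k\le K<32k$.
A block is a complete binary tree of sites, with \emph{bottom sites} $j=0,\dots,K-1$ from left to
right.
The bottom sites form the last layer of the block, in this order.
Every other site forms a layer of its own, and parents come before their children.
Both successors of a bottom site are the root $s^+$ of the next block.
For the last block, $s^+$ is a terminal with payoff $1$.
All stop payoffs are $0$.

Bottom site $j$ has $p_0=p_1=2^{j-K-1}$, so $Y(j)=2^{j-K}Y(s^+)$.
For any other site $s$, let $s^0$ and $s^1$ be its left and right children, and let $b$ be the number
of bottom sites in the subtree of each.
Put $p_0=1/3$ and $p_1=2^{-b}/3$.
The two subtrees have the same triples above the bottom layer, so $Y(s^1)=2^bY(s^0)$.
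Hence
\[
p_0Y(s^0)=p_1Y(s^1)=Y(s)/2 .
\]

\underline{The loss in a block.}
Fix a $k$-policy, and let $\rho(s)$ be its expected payoff from an arrival at $s$, divided by $Y(s)$.
For a bottom site $j$, put $\kappa(j)=2^{j'-j}$, where $j'\le j$ is the largest open bottom site.
Put $\kappa(j)=0$ if there is no such site.
Then $\sum_j\kappa(j)\le2k$.
The condition $\hat q\ge q$ gives $\rho(j)\le\kappa(j)\rho(s^+)$.

For any other site $s$, let $\kappa(s)$ be the average of $\kappa$ over the bottom sites of its subtree.
The admissible triples at $s$ form a quadrilateral with vertices
\[
(p_0,p_1,q),\qquad(p_0+p_1,0,q),\qquad(0,\tfrac32p_1,\tfrac32q),\qquad(0,0,1).
\]
Since $p_0+p_1\le\frac32p_0$, it follows that
\[
\rho(s)\le\max\Bigl\{\frac{\rho(s^0)+\rho(s^1)}2,\ \frac34\rho(s^0),\ \frac34\rho(s^1)\Bigr\}.
\]
We claim that $\rho(s)\le\kappa(s)^{1/3}\rho(s^+)$ throughout the block.
At the bottom this holds because $\kappa\le1$.
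In the inductive step, the first term is handled by concavity of the cube root.
The other two are handled by $\kappa(s^i)\le2\kappa(s)$ and $\frac34\cdot2^{1/3}<1$.
At the root of the block, $\kappa\le2k/K\le1/8$, so $\rho\le\rho(s^+)/2$ there.

Thus $Y^{(k)}\le2^{-B}Y(1)$, and $Y(1)>0$.
The game from Lemma~\ref{lem:simulation} has at most $10(2K-1)B+2\le n$ nodes.
Letting $\zeta\to0$ completes the proof. \qed
\end{proof}

\section{Lower Bound for Games on Directed Graphs}\label{sec:cycles}

The analysis of the downward pass used that a play visits each node at most once.
With cycles, one play can return to a node many times with a different promise each time.
Then even a weak additive guarantee needs linear memory.

\begin{theorem}\label{thm:cycles}
For every $\varepsilon\in(0,1)$ and every integer $N>\ln(1/\varepsilon)$, there is a game on a
directed graph with $5N+2$ nodes and all utilities in $[0,1]$ such that $\val\ge1-\varepsilon$ and
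$\val_k\le3k\ln(1/\varepsilon)/N$ for all $k$.
\end{theorem}

\begin{proof}
Let $q=\ln(1/\varepsilon)/N$, $\eta=q/N$ and $\theta_j=\eta^j$.
Put $b_{N+1}=0$ and $b_j=q\theta_j+(1-q)b_{j+1}$ for $j\le N$.
By induction $b_j\le\theta_j$.
It follows that $b_{j+1}<b_j\le2q\theta_j$.

The root $h$ is a leader node with children $f_1,\dots,f_N$.
There are leaves $o_j=(0,1-b_j)$ for $1\le j\le N+1$ and $\ell_j=(1,1-\theta_j)$ for $1\le j\le N$.
For $1\le j\le N$:
\begin{itemize}
\item the follower node $f_j$ has children $o_j$ and $g_j$;
\item the leader node $g_j$ has children $\ell_j$ and $e_j$;
\item the follower node $e_j$ has children $o_{j+1}$ and $h$.
\end{itemize}
Call $1-u_2$ the follower's \emph{cost}.
It is nonnegative on all plays, including infinite ones.

\underline{Unrestricted memory.}
On the $t$-th visit to $h$ the leader moves to $f_{\min\{t,N\}}$.
At $g_j$ she moves to $\ell_j$ with probability $q$.
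At $e_N$ the follower can leave at cost $0$.
By backward induction, his optimal expected cost from $g_j$ is $b_j$.
So it is a best response to continue until $e_N$.
The leader gets $1-(1-q)^N\ge1-\varepsilon$.

\underline{Bounded memory.}
In a stable profile, consider only histories of positive probability.
Because of the outside options, the follower's expected cost is at most $b_j$ on entering $g_j$, and
at most $b_{j+1}$ on returning from $e_j$ to $h$.
In particular, given any such history ending at $f_j$, the next two moves lead to $\ell_j$ with
probability at most $b_j/\theta_j\le2q$.

Now let the profile have $k$ memory states.
The expected cost at $h$ depends only on the memory state.
Define the \emph{level} of a state as the largest $j$ for which this cost is at most $b_j$, or $0$
if there is none.
Call a visit to $f_j$ \emph{fresh} if all states seen at $h$ so far have level at most $j$.
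If the play returns to $h$ after a fresh visit to $f_j$, it does so in a state of level at least
$j+1$, which has not been seen at $h$ before.
So a play has at most $k$ fresh visits.
The probability that one of them leads directly to a leaf $\ell_j$ is at most $2kq$.

If $\ell_j$ is reached from a visit that is not fresh, then $h$ was visited earlier in a state of
level greater than $j$.
At the first such time the expected cost is at most $b_{j+1}\le\eta\theta_j$.
So the conditional probability of ever reaching $\ell_j$ is at most $\eta$.
Only the leaves $\ell_j$ pay the leader, so her utility is at most $2kq+N\eta\le3kq$. \qed
\end{proof}

\begin{remark}
Proposition~2 of~\cite{abh} states that, for nonnegative utilities, some SSE visits every node at
most twice.
The game above is a counterexample when $4q<1-\varepsilon$, since a stable profile that visits $h$
at most twice gives the leader at most $4q$.
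None of our proofs relies on that proposition.
\end{remark}

\section{Concluding remarks}\label{sec:conclusion}

On DAGs without chance nodes, the price of bounded memory depends on how it is measured.
A constant fraction of the value can require linearly many states, while a constant additive error
never requires more than $O(\sqrt n)$.
One greedy algorithm is worst-case optimal for both measures, up to constant factors in the number
of states, in the ranges given in Section~\ref{sec:lower}.

Three questions remain open.
First, our additive bounds do not match when $\varepsilon$ is much larger than $1/\log^2n$.
For fixed $\varepsilon$ the exponent of $n$ lies between $1/2-O(\sqrt\varepsilon)$ and $1/2$.
Second, the lower bounds use follower utilities of exponentially different scales, and less memory
may suffice when these utilities have few bits.
Third, Lemma~\ref{lem:simulation} uses that memory updates are deterministic.
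We do not know whether the same lower bounds on DAGs hold when the public memory can be updated at
random.

\end{document}
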